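\documentclass[12pt,a4paper]{article}
\usepackage[british]{babel}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{exam}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}[theo]
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\mathbb V}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\ii}{\mathrm i}
\newcommand{\cK}{\mathcal K}

\title{On the non-Gaussian limit of the modified Mann-Kendall test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modified Mann-Kendall test of Hamed and Rao is a standard way to detect trends in autocorrelated data. It corrects the variance of tau using the significant rank autocorrelations of the detrended series, and then applies Gaussian critical values. We prove that this test is not asymptotically valid, even when tau itself is Gaussian and even for independent data. For every Gaussian ARMA process, and for its increasing transforms with bounded density, the correction factor converges to an explicit random variable that is negative with positive probability. The tails of the limiting test statistic decay only like $z^{-2}$. For every such process with nonnegative autocorrelations, the limiting rejection rate of the 5\% test exceeds 5\%, and it exceeds 23\% under strong persistence. The main step is a central limit theorem for a discontinuous function summed over the whole rank correlogram. It also identifies the remedy: among thresholds $c_n/\sqrt n\to0$ with $c_n$ bounded below, the Gaussian limit holds if and only if $c_n\to\infty$, however slowly.
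\end{abstract}

\section{Introduction}

The Mann-Kendall test \cite{Man45,Ken75} detects a monotonic trend by comparing all pairs of observations. Autocorrelation changes the variance of its statistic, so Hamed and Rao \cite{HR98} proposed to multiply the classical variance by a factor estimated from the data. Their test is widely used in hydrology, and it has been recommended for early warning signals \cite{CGE20}. Its level has mainly been assessed by simulation \cite{YW04,Bla13}.

Gamot, Thibeau-Sutre and Van Dooren \cite{GTV25} asked when such tests may be applied. They showed that tau cannot be asymptotically Gaussian if the correlation length is comparable to the series length, and they proposed criteria to exclude this situation. They left open how the tests themselves behave. A test involves the estimated variance as well as tau. Does the modified test have its nominal level in the favourable case of a fixed short-memory process and a long series?

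We show that it does not. In its standard form, the correction uses every lag at which the rank autocorrelation is significant. A positive proportion of the $n-1$ lags is significant by chance. Each of them contributes a term of order $n^{-1/2}$, so their sum has fluctuations of order one. We determine the law of these fluctuations jointly with that of tau.

The closest earlier results concern other variance estimators. Romano and Tirlea \cite{RT24} proved that tau is asymptotically Gaussian under mixing conditions, and that studentizing it with $o(\sqrt n)$ lags is valid. Estimators that are linear in all the autocovariances have random limits, described by the fixed-bandwidth theory of Kiefer and Vogelsang \cite{KV02,KV05}; see \cite{BV05} for trend tests. One term of our limit is of this kind. Thresholded correlograms are studied in \cite{PP12,XW12}, with thresholds large enough to remove the spurious lags. Central limit theorems for sums of squared autocorrelations over $o(n)$ lags are given in \cite{Hon96,XW11}. These results do not cover a discontinuous function of all the lags. There are then as many autocorrelations as observations, and ranking and detrending can move about $\sqrt n$ of them across the threshold. To our knowledge, the limit law of the Hamed-Rao statistic was not known even for independent data.

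Section \ref{sec:ass} defines the test and the processes. Section \ref{sec:main} states the limit theorem, and Section \ref{sec:level} derives its consequences for the level of the test.

\section{Assumptions and examples}\label{sec:ass}

For a series $X_1,\dots,X_n$, write
\[
\tau_n=\binom n2^{-1}\sum_{t<u}\sgn(X_u-X_t),\qquad
\Theta_n=\tau_n\sqrt{\frac{9n(n-1)}{2(2n+5)}} .
\]
Thus $\Theta_n$ is normalized for independent data. Let $\hat\beta$ be the median of the slopes $(X_u-X_t)/(u-t)$ \cite{Sen68}. Let $R_t$ be the midrank of $X_t-\hat\beta t$, let $\bar R=(n+1)/2$, and set
\[
r_k=r_{-k}=\frac{\sum_{t=1}^{n-k}(R_t-\bar R)(R_{t+k}-\bar R)}{\sum_{t=1}^n(R_t-\bar R)^2},\qquad
w_k=\frac{(n-k)(n-k-1)(n-k-2)}{n(n-1)(n-2)} .
\]
The Hamed-Rao correction factor, often written $n/n^*$, is
\begin{equation}\label{eq:Qn}
Q_n=1+2\sum_{k=1}^{n-1}w_k\,r_k\,\one\{|r_k|>c_n/\sqrt n\}.
\end{equation}
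With $c_n=1.96$, this is the default in the usual implementations \cite{PO21,HM19}. Let $\Phi$ be the standard Gaussian distribution function and $z=\Phi^{-1}(1-\alpha/2)$. The test of nominal level $\alpha$ rejects if $Q_n>0$ and $|\Theta_n|/\sqrt{Q_n}>z$. It is undefined if $Q_n\le0$. A continuity correction would not affect any limit below.

\begin{assum}[Short memory]\label{a1}
$G_t=\sum_{j\ge0}b_j\epsilon_{t-j}$, where the $\epsilon_j$ are i.i.d.\ standard Gaussian, $\sum b_j^2=1$, and $|b_j|\le C\vartheta^j$ for some $\vartheta<1$.
\end{assum}

\begin{assum}[Marginal distribution]\label{a2}
$X_t=F^{-1}(\Phi(G_t))$, where the distribution function $F$ has a bounded density $f$.
\end{assum}

Both assumptions are in force throughout. The observations need not have any finite moment. Let $\gamma_j=\E G_0G_j$ and $\xi_t=\sqrt3\,(2F(X_t)-1)$. The rank autocorrelations of the process are $\rho_j=\E\xi_0\xi_j=\frac6\pi\arcsin(\gamma_j/2)$. We put
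\[
\omega^2=\sum_{j\in\mathbb Z}\rho_j,\qquad
\sigma^2=\sum_{j\in\mathbb Z}\rho_j^2,\qquad
\lambda_d=\sigma^{-2}\sum_{j\in\mathbb Z}\rho_j\rho_{j+d}.
\]
The number $\omega^2$ is the correction that $Q_n$ is meant to estimate.

\begin{exam}[Independent data]
Every i.i.d.\ sequence with a bounded density is covered. Here $\omega=\sigma=1$, and $\lambda_d=0$ for $d\neq0$.
\end{exam}

\begin{exam}[AR(1) and SMA processes]\label{ex:AR}
Every stationary Gaussian ARMA process is covered. This includes the AR(1) process, with $\gamma_j=\varphi^{|j|}$ and $0\le\varphi<1$, and the simple moving average (SMA) of order $q$, with $\gamma_j=(1-|j|/q)_+$. The criteria of \cite{GTV25} are $\varphi^{n-1}<10^{-8}$ and $q/(n+q-1)<0.1$. For fixed parameters, they hold for all large $n$.
\end{exam}

\section{Asymptotic distribution of the modified statistic}\label{sec:main}

We first describe the limit. The proofs are in Appendix \ref{app}.

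Let $N$ be standard Gaussian, let $H_j$ be the monic Hermite polynomials orthogonal for its law, and let $e_j(x)=\E[N\one\{|N|>x\}H_j(N)]$. For $0<c<\infty$ and $0\le u<1$, set
\begin{gather}
x(u)=\frac{c}{\sigma\sqrt{1-u}},\qquad a(u)=e_1(x(u))=\P(\chi_3^2>x(u)^2),\qquad K(u)=(1-u)^3a(u),\notag\\
v^2=\frac{4\sigma^2}{\omega^4}\int_0^1(1-u)^7\sum_{j\ge3}\frac{e_j(x(u))^2}{j!}\Big(\sum_{d\in\mathbb Z}\lambda_d^j\Big)\,du .\label{eq:v}
\end{gather}
For a function $g$ on $[0,1]$, define
\[
\mathcal Ng=\sqrt{12}\Big(\tfrac12g(1)-\int_0^1g\Big),\qquad
\mathcal Vg(y)=g(y)-yg(1)+\sqrt3\,y(1-y)\,\mathcal Ng ,
\]
and extend $\mathcal Vg$ by zero outside $[0,1]$. For $g$ on $\mathbb R$, define
\[
\Psi_K(g)=\int_0^1K''(y)\int_{\mathbb R}\big(g(x+y)-g(x)\big)^2\,dx\,dy .
\]
Let $W$ be a standard Brownian motion. Then $\mathcal NW=\sqrt{12}\int(y-\frac12)\,dW(y)$ is standard Gaussian. The increments of $\mathcal VW$ are those of $W$ with their projection on the affine functions removed, so $\mathcal VW$ is independent of $\mathcal NW$. With $N'$ standard Gaussian and independent of $W$, put
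\begin{equation}\label{eq:Q}
Q=Q^0+vN',\qquad Q^0=1-a(0)+\Psi_K(\mathcal VW).
\end{equation}
For $c=\infty$ we set $a=K=v=0$, so that $Q=1$.

\begin{lemma}[Parameters of the limit]\label{lem:par}
We have $\omega>0$. If $c<\infty$, then $v>0$, $K''>0$ on $[0,1)$, $Q^0>0$, and
\[
\E Q=1-\Delta,\qquad\text{where}\quad \Delta=4\int_0^1K(u)(1-2u+u^3)\,du>0 .
\]
\end{lemma}

In the next three statements, we assume that $c_n\to c\in(0,\infty]$ and $c_n=o(\sqrt n)$. We write $a_n,K_n$ for the functions $a,K$ with $c_n$ in place of $c$, and $W_n(y)=n^{-1/2}\sum_{t\le ny}\xi_t$.

At a large lag $k$, the variable $\sqrt n\,r_k$ is roughly Gaussian with variance $\sigma^2(1-k/n)$. The best linear approximation of the thresholded $r_k$ is then $a_n(k/n)r_k$. We treat this approximation and its remainder separately.

\begin{lemma}[Linear part]\label{lem:lin}
We have $n^{3/2}\hat\beta=O_P(1)$, $\Theta_n=\mathcal NW_n+o_P(1)$, and
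\[
\sum_{|k|<n}K_n(|k|/n)\,r_k=\Psi_K(\mathcal VW_n)+o_P(1).
\]
\end{lemma}

\begin{prop}[Central limit theorem for the thresholded correlogram]\label{prop}
Let $k_0=6\lceil\log^2n\rceil$ and
\[
\Gamma_n=\sum_{k_0<k<n}w_k\,r_k\big(\one\{|r_k|>c_n/\sqrt n\}-a_n(k/n)\big).
\]
Then $(2\Gamma_n,W_n)$ converges to $(\omega^2vN',\omega W)$ in finite-dimensional distributions.
\end{prop}

The variance \eqref{eq:v} is the one that a Breuer-Major theorem \cite{BM83} would give if the correlogram were a Gaussian sequence. The content of the proposition is that it may be treated as one. The reason is that the remainder has Hermite rank at least three. In the cumulant expansion, every isolated lag therefore occurs at least three times, and each occurrence costs a factor $n^{-1/6}$. A further factor is gained unless three lags nearly satisfy $k+k'=k''$, which is rare.

\begin{theo}[Limit law of the modified test]\label{thm}
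As $n\to\infty$,
\[
(\Theta_n,Q_n)\xrightarrow{\ d\ }(\omega N,\ \omega^2Q),
\]
where $Q$ is given by \eqref{eq:Q} and $N$ is standard Gaussian and independent of $Q$.
\end{theo}

The limit does not depend on $F$. It does depend on the autocorrelations, so the statistic is not asymptotically pivotal.

\begin{coro}[Failure of the test with a fixed threshold]\label{cor:level}
Let $c_n=c\in(0,\infty)$. Then $Q$ has a bounded, continuous and everywhere positive density $p_Q$. The rejection probability converges to $\pi(\alpha)=\P(0<z^2Q<N^2)$, and the following hold.
\begin{enumerate}
\item[(i)] The probability that the test is undefined tends to $\P(Q\le0)>0$.
\item[(ii)] As $\alpha\to0$, $\pi(\alpha)\sim p_Q(0)/z^2$. In particular, $\pi(\alpha)/\alpha\to\infty$.
\item[(iii)] If $\alpha\le1/4$, then $\pi(\alpha)+\P(Q\le0)\ge\alpha+z\Phi'(z)\Delta>\alpha$.
\end{enumerate}
\end{coro}

\begin{coro}[Nonnegative autocorrelations]\label{cor:pos}
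Let $c_n=c\in(0,\infty)$, and suppose that $\gamma_j\ge0$ for all $j$. For every $\alpha\le0.05$,
\begin{equation}\label{eq:lower}
\pi(\alpha)\ge\alpha+z\Phi'(z)\Delta>\alpha .
\end{equation}
Along any sequence of such processes with $\sigma\to\infty$, we have $\E Q\to13/35$ and
\[
\liminf\pi(\alpha)\ge\P(N^2>13z^2/35).
\]
\end{coro}

\begin{coro}[Necessary and sufficient condition]\label{cor:iff}
Let $\inf_nc_n>0$ and $c_n=o(\sqrt n)$. Give $\Theta_n/\sqrt{Q_n}$ any value when $Q_n\le0$. This statistic converges to $\mathcal N(0,1)$ if and only if $c_n\to\infty$. In that case $Q_n\to\omega^2$ in probability.
\end{coro}

\section{Checking the level of the test}\label{sec:level}

We now take $c=z=1.96$. The decimal values of $\Delta$ and $v$ below come from Simpson's rule and are not used in any proof.

\subsection{For independent data}

No correction is needed here, so $Q_n$ ought to tend to one. Instead, its limit has mean $1-\Delta\approx0.86$. Its Gaussian component has variance
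\[
v^2=4\int_0^1(1-u)^7a(u)(1-a(u))\,du,\qquad v\approx0.30 .
\]
The correction thus turns an asymptotically exact test into one that rejects too often. By Corollary \ref{cor:level}(ii), the relative error is unbounded for small $p$-values. This matters when many stations or grid cells are tested together.

\subsection{For the AR(1) and SMA processes}

Both processes of Example \ref{ex:AR} have nonnegative autocorrelations, and $\sigma\to\infty$ as $\varphi\to1$ or $q\to\infty$. Table \ref{tab} evaluates the bounds of Corollary \ref{cor:pos}. The limit $n\to\infty$ is taken first, so tau is asymptotically Gaussian in every column.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $\varphi=0$ & $\varphi=0.5$ & $\varphi=0.8$ & $\varphi\to1$ or $q\to\infty$\\
\midrule
$\sigma^2$ & 1 & 1.62 & 4.36 & $\infty$\\
$\E Q$ & 0.86 & 0.73 & 0.50 & $13/35$\\
Lower bound on $\pi(0.05)$ & 0.066 & 0.081 & 0.107 & 0.232\\
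\bottomrule
\end{tabular}
\caption{Limiting behaviour of the nominal 5\% test in the absence of a trend (rounded values). The first three bounds are \eqref{eq:lower}. The last is $\P(N^2>13z^2/35)$.}\label{tab}
\end{table}

\subsection{A valid version of the test}

By Corollary \ref{cor:iff}, it is enough to let $c_n$ diverge. There is no need to remove all the spurious lags. For example, $c_n=\log\log n$ is sufficient. This change costs no local power. Indeed, adding a linear trend to the data leaves $Q_n$ unchanged, and by \eqref{eq:Theta} a slope $\theta n^{-3/2}$ shifts $\Theta_n$ by $\theta\int f^2+o_P(1)$. The corrected test therefore has the same local asymptotic power as the test that knows $\omega$.

\section*{Discussion}

We have identified a failure of the Hamed-Rao test that is distinct from the one found in \cite{GTV25}. Non-normality of tau disappears when a fixed short-memory process is observed for long enough. The error in the correction factor does not. Checking that tau is Gaussian is thus not enough to justify the test.

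Our results have several limits. They are asymptotic, and they do not select the best $c_n$ for a short series, where a high threshold may discard true autocorrelations. They concern the default version \eqref{eq:Qn}. Variants that keep only a few lags have a different behaviour. Unthresholded corrections over all lags, such as the formula in \cite{YW04}, belong to the theory of \cite{KV02}. Finally, we assume a Gaussian copula with geometrically decaying correlations. Long memory, other copulas, and the upsampling sequences of \cite{GTV25} are not covered.

\appendix
\section{Proofs}\label{app}

\subsection{Other lemmas}

\paragraph{Notation.}
Put $\ell=\log n$ and $m=\lceil\ell^2\rceil$, so that $k_0=6m$. We write $\tO(y_n)$ for a quantity bounded by $y_n$ times a fixed power of $\ell$. A quantity is \emph{negligible} if it is $O(n^{-D})$ for every $D$. We write $Y\prec y_n$ if $\P(|Y|>\ell^Ay_n)$ is negligible for some $A$. In our uses, $|Y|$ and $1/y_n$ are bounded by powers of $n$, so this implies $\|Y\|_p=\tO(y_n)$ for each $p$. All estimates are uniform in times, lags and the parameter $\theta\in[-\ell,\ell]$ introduced below.

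From now on a star marks the observed series. The unstarred $G_t$ is $\sum_{j\le m}b_j\epsilon_{t-j}$, rescaled to unit variance, and $X_t,\xi_t,W_n$ are built from it. Truncation changes the autocorrelations negligibly. Two times are \emph{near} if they differ by at most $m$, and \emph{far} otherwise. Groups of variables at mutually far times are independent. The strict Cauchy-Schwarz inequality and geometric decay give
\begin{equation}\label{eq:strict}
\sup_{d\ne0}|\gamma_d|<1,\qquad\sup_{d\neq0}|\lambda_d|<1 .
\end{equation}
Define
\begin{gather*}
S_{tu}(\theta)=\sqrt3\,\sgn\big(X_t-X_u-\theta n^{-3/2}(t-u)\big),\qquad
\hat\xi_t(\theta)=\frac1n\sum_{u=1}^nS_{tu}(\theta),\\
\hat Z_k(\theta)=n^{-1/2}\sum_{t\le n-k}\hat\xi_t(\theta)\hat\xi_{t+k}(\theta),\qquad
Z_k=n^{-1/2}\sum_{t\le n-k}\xi_t\xi_{t+k},\qquad\delta_k=\hat Z_k(\theta)-Z_k .
\end{gather*}
With $\hat\theta=n^{3/2}\hat\beta$, we have $\hat\xi^*_t(\hat\theta)=\sqrt{12}(R_t-\bar R)/n$ and $r_k=\hat Z^*_k(\hat\theta)/\hat Z_0^*(\hat\theta)$.

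We use two facts about variables $Y_1,\dots,Y_J$ with $|Y_j|\le1$ and a dependency graph of maximal degree $D$.
\begin{enumerate}
\item[(F1)] If $D=\tO(1)$, then $\sum(Y_j-\E Y_j)\prec\sqrt J$. If the $Y_j$ are also indicators, then $\sum Y_j\prec1+\sum\E Y_j$. This follows by colouring the graph and applying the Hoeffding and Chernoff bounds to each colour, as in \cite{Jan04}.
\item[(F2)] The cumulants satisfy $|\kappa_r(\sum Y_j)|\le2^{r-1}r^{r-2}J(D+1)^{r-1}$ \cite[Chapter 9]{FMN16}.
\end{enumerate}

\begin{lemma}[Truncation]\label{lem:trunc}
Let $\mathcal G=n^{-6}\mathbb Z\cap[-\ell,\ell]$. With probability tending to one, the following holds for all consecutive $\theta_1,\theta_2\in\mathcal G$ and all $\theta\in[\theta_1,\theta_2]$. For all but $n^{1/3}$ pairs $(t,u)$,
\[
S^*_{tu}(\theta)=S_{tu}(\theta)=S_{tu}(\theta_1).
\]
\end{lemma}

\begin{proof}
Outside an event of negligible probability, $\max_t|G_t^*-G_t|\le n^{-20}$. The variable $S_{tu}$ is nondecreasing in $G_t$ and nonincreasing in $G_u$. By \eqref{eq:strict}, shifting $(G_t,G_u)$ by $\pm(n^{-20},-n^{-20})$ changes its law by $O(n^{-20})$ in total variation. Hence $\P(S^*_{tu}(\theta)\ne S_{tu}(\theta))=O(n^{-20})$. By a union bound, the two arrays agree on $\mathcal G$ with probability tending to one.

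Both arrays are monotone in $\theta$. It thus remains to count the pairs that \emph{switch} in a cell, meaning that $S_{tu}(\theta_1)\ne S_{tu}(\theta_2)$.

A near pair can switch in some cell only if $|\Phi(G_t)-\Phi(G_u)|\le y$, where $y=\tO(n^{-3/2})$. This has probability $O(\sqrt y)$. Indeed, either $\Phi'(G_t)$ or $\Phi'(G_u)$ is below $\sqrt y$, or else $|G_t-G_u|\le\sqrt y$. The expected number of such pairs is therefore $\tO(n^{1/4})$.

Since $f$ is bounded, a far pair switches in a given cell with probability $O(n^{-6})$, even conditionally on all variables far from one of its endpoints. Consider two far pairs such that one endpoint is far from the other three. The probability that some two such pairs switch in a common cell is $O(\ell n^6\cdot n^4\cdot n^{-12})=o(1)$. Otherwise only $O(m^2)$ far pairs switch in each cell.
\end{proof}

At a fixed $\theta$ there are almost surely no ties, so $\hat Z_0(\theta)=\sqrt n(1-n^{-2})$. On the event of Lemma \ref{lem:trunc}, $\sum_t|\hat\xi_t^*(\theta)-\hat\xi_t(\theta_1)|=O(n^{-2/3})$. If also $|\hat\theta|\le\ell-1$, and $\hat\theta_1$ is the point of $\mathcal G$ just below $\hat\theta$, then
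\begin{equation}\label{eq:transfer}
\hat Z_0^*(\hat\theta)/\sqrt n=1+O(n^{-5/3}),\qquad
\max_k|\sqrt n\,r_k-\hat Z_k(\hat\theta_1)|=O(n^{-7/6}).
\end{equation}

\begin{lemma}[Effect of ranking and detrending]\label{lem:rank}
For $k_0<k<n$:
\begin{enumerate}
\item[(a)] $\hat\xi_t(\theta)-\xi_t\prec n^{-1/2}$ and $Z_k\prec\sqrt{1-k/n}$;
\item[(b)] $\delta_k\prec n^{-1/2}$;
\item[(c)] $\hat Z_k(\theta)-\hat Z_k(\theta')\prec n^{-1/2}(|\theta-\theta'|+n^{-1/2})$;
\item[(d)] replacing one $\epsilon_i$ by an independent copy changes $\delta_k$ by an amount $\prec n^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the innovations in $X_t$. For $u$ far from $t$, the conditional mean of $S_{tu}(\theta)$ is $\xi_t+\tO(n^{-1/2})$. The conditional probability that $S_{tu}(\theta)\ne S_{tu}(\theta')$ is $O(n^{-1/2}|\theta-\theta'|)$. By (F1), for every interval $\mathcal I$,
\begin{equation}\label{eq:rows}
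\sum_{u\in\mathcal I}(S_{tu}-\xi_t)\prec\sqrt n,\qquad
\sum_u|S_{tu}(\theta)-S_{tu}(\theta')|\prec y_0:=1+\sqrt n\,|\theta-\theta'| .
\end{equation}
This gives the first part of (a). The second part is (F1).

Next, let $e_{tu}$ be a function of $(X_t,X_u)$ such that $\sum_{u\in\mathcal I}e_{tu}\prec y$ for all $t$ and $\mathcal I$. We claim that
\begin{equation}\label{eq:mart}
\sum_t\xi_t\sum_{u:|u-t|>m}e_{t\pm k,u}\prec\sqrt n\,y .
\end{equation}
Split the times $t$ into $O(m)$ classes, so that for distinct $t,t'$ in a class, $t'$ is far from $t$ and from $t\pm k$. Fix a class. Reveal first the innovations that enter none of its variables $X_t$, and then those of each $X_t$ in increasing order of $t$. The factor $\sum_{u<t-m}e_{t\pm k,u}$ is predictable, and $\xi_t$ is centred and independent of what precedes it. Truncate these factors at $y$ times a power of $\ell$ and apply Azuma's inequality. The part $u>t+m$ is handled in decreasing order. This proves \eqref{eq:mart}.

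For (b), take $e_{tu}=S_{tu}-\xi_t$ and $y=\sqrt n$. Only $O(mn)$ terms are omitted in \eqref{eq:mart}, so $\sum_t\xi_t(\hat\xi_{t\pm k}-\xi_{t\pm k})\prec1$. By (a), the sum of the products of two errors is also $\prec1$.

For (c), take $e_{tu}=S_{tu}(\theta)-S_{tu}(\theta')$ and $d_t=n^{-1}\sum_ue_{tu}\prec y_0/n$. In the terms omitted in \eqref{eq:mart}, $u$ is far from $t\pm k$, so their absolute sum is $\prec y_0$ by (F1). Hence $\sum_t\xi_td_{t\pm k}\prec y_0/\sqrt n$. By (a), the same bound holds with $\hat\xi_t$ in place of $\xi_t$. Finally,
\[
\hat Z_k(\theta)-\hat Z_k(\theta')=n^{-1/2}\sum_t\big(\hat\xi_t(\theta)d_{t+k}+d_t\hat\xi_{t+k}(\theta')\big).
\]

For (d), write $\sqrt n\,\delta_k=\sum_t(\hat\xi_t\hat\xi_{t+k}-\xi_t\xi_{t+k})$. There are $O(m)$ terms with $t$ or $t+k$ in $[i-m,i+2m]$, and each is $\prec n^{-1/2}$ before and after the replacement. For any other term, $\xi_t$ and $\xi_{t+k}$ do not change. Condition on the innovations within distance $m$ of $i$ and on the new copy. Then $\hat\xi_t$ changes by a function $d_t$ of $X_t$ with $|d_t|\le Cm/n$. The term changes by $\xi_td_{t+k}+d_t\xi_{t+k}$, up to an error $\prec n^{-3/2}$. These products are centred, so their sum is $\prec n^{-1/2}$ by (F1).
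\end{proof}

Fix an exponent $A\ge1$ that is valid in (a), (b) and (c), and let
\[
\cK=\{k:\ k_0<k\le n(1-\ell^{-2A-2})\},\qquad\sigma_k^2=\Var(Z_k).
\]
Call three lags, not necessarily distinct, \emph{resonant} if one of them is within $3m$ of the sum of the other two.

\begin{lemma}[Second and third cumulants]\label{lem:cum}
Let $k,k',k''\in\cK$.
\begin{enumerate}
\item[(a)] $\cov(Z_k,Z_{k'})$ vanishes if $|k-k'|>2m$. Otherwise it equals $(1-k/n)\sigma^2\lambda_{k-k'}+\tO(1/n)$.
\item[(b)] If the three lags are not resonant, then $\kappa\big(\hat Z_k(\theta),\hat Z_{k'}(\theta'),\hat Z_{k''}(\theta'')\big)=\tO(1/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The expectation $\E\xi_t\xi_{t+k}\xi_{t'}\xi_{t'+k'}$ vanishes unless $t$ is near $t'$ and $t+k$ is near $t'+k'$. In that case it factorizes into two autocorrelations. Summing gives (a).

Expand $\E Z_kZ_{k'}Z_{k''}$ in the same way, and group the six times into components of the relation ``near''. Components have diameter at most $5m$, so none contains both ends of a lag. By the symmetry $\epsilon\mapsto-\epsilon$, a term vanishes unless every component has even size. The three lags then form a loopless multigraph with even degrees, which must be a triangle. This forces resonance. Hence $\kappa(Z_k,Z_{k'},Z_{k''})=0$ in (b).

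Now substitute $\hat Z=Z+\delta$. Cumulants containing two or three $\delta$'s are $\tO(1/n)$ by H\"older's inequality. It remains to bound $\cov(\delta_k,Z_{k'}Z_{k''})$. Write $Z_{k'}Z_{k''}=B+B'$, where $B$ collects the terms whose four times are pairwise more than $2m$ apart. The rest $B'$ has $O(mn)$ terms of size $O(1/n)$, with a dependency graph of degree $\tO(1)$. Thus $\Var(B')=\tO(1/n)$ and $\cov(\delta_k,B')=\tO(1/n)$.

Each term of $B$ is centred, and is orthogonal to any function of the process at three or fewer times. So $\E Z_kB=0$. Also,
\begin{equation}\label{eq:triple}
\hat Z_k=n^{-5/2}\sum_{t\le n-k}\sum_{u,u'}S_{tu}S_{t+k,u'} .
\end{equation}
A term of $B$ is orthogonal to a summand here unless each of its four times is near one of $t,t+k,u,u'$. This leaves $O(m^3)$ summands. Therefore $\E\hat Z_kB=\tO(n\cdot n^{-5/2})$, which proves (b).
\end{proof}

The next lemma deals with the discontinuity in \eqref{eq:Qn}. Its last step adapts an argument used for $U$-statistics in \cite{CJV80,BGZ86}.

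\begin{lemma}[High frequencies]\label{lem:hf}
There is a power $T_0$ of $\ell$ such that $\E\exp\big(\ii s\hat Z_k(\theta)+\ii s'\hat Z_{k'}(\theta)\big)$ is negligible, uniformly over distinct $k,k'\in\cK$ and $T_0\le|(s,s')|\le n^{3/5}$.
\end{lemma}

\begin{proof}
Put $x=|(s,s')|/\sqrt n$, $Y=sZ_k+s'Z_{k'}$ and $D=s\delta_k+s'\delta_{k'}$. Let $L$ denote a power of $\ell$ that may increase from line to line.

\emph{Contribution of one innovation.} Since $\sum|b_j|<\infty$, the first two derivatives of $Y$ in each $\epsilon_i$ are bounded by $Cx$. By the Gaussian Poincar\'e inequality, Lemma \ref{lem:cum}(a) and \eqref{eq:strict},
\[
\sum_i\E(\partial_iY)^2\ge\Var(Y)\ge nx^2/L .
\]
Hence at least $n/L$ indices $i$ satisfy $\E(\partial_iY)^2\ge x^2/L$. Call them good. For a good $i$, with probability at least $1/L$ we have both $|\partial_iY|\ge x/L$ and $\Phi'(|\epsilon_i|+1)\ge1/L$.

Let $\phi_i=\E[e^{\ii Y}\mid\epsilon_j,j\neq i]$. Let $Y'$ be $Y$ with $\epsilon_i$ replaced by an independent copy $\epsilon_i'$. Then $\E(1-|\phi_i|^2)=\E(1-\cos(Y-Y'))$. Take $r=\min(1,1/x)/L^2$. On the event above, $r/2\le|\epsilon_i'-\epsilon_i|\le r$ implies $xr/(4L)\le|Y-Y'|\le1$. It follows that
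\begin{equation}\label{eq:site}
\E|\phi_i|\le1-\min(x^2,1/x)/L .
\end{equation}

\emph{Separated innovations.} The terms of $Y$ that involve $\epsilon_i$ involve only innovations with index in
\[
\mathcal M_i=i+\{0,\pm k,\pm k'\}+[-m,m].
\]
Choose greedily a set $\mathcal B$ of at least $n/L$ good indices whose sets $\mathcal M_i$ are disjoint. If $|(s,s')|>n^{1/3}$, keep only $\lfloor\sqrt n\rfloor$ of them. Let $\mathcal F$ be generated by the innovations outside $\mathcal B$. Given $\mathcal F$, the variable $Y$ is a sum of functions of the single variables $\epsilon_i$, $i\in\mathcal B$. The moduli $|\phi_i|$, $i\in\mathcal B$, are $\mathcal F$-measurable and independent.

\emph{Expansion of the perturbation.} Let $D_0=\E[D\mid\mathcal F]$. Burkholder's inequality and Lemma \ref{lem:rank}(d) give, for each fixed $p\geq2$,
\[
\|D-D_0\|_p=\tO\big(|(s,s')|\,|\mathcal B|^{1/2}/n\big)=O(n^{-1/10}).
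\]
Consequently,
\[
\E e^{\ii(Y+D)}=\sum_{j<p}\frac{\ii^j}{j!}\,\E\big[e^{\ii(Y+D_0)}(D-D_0)^j\big]+O(n^{-p/10}).
\]
By \eqref{eq:triple}, $(D-D_0)^j$ is a sum of $n^{O(p)}$ terms bounded by $n^{O(p)}$. Given $\mathcal F$, each term depends on at most $4p$ of the $\epsilon_i$ with $i\in\mathcal B$. Integrate over the others and use \eqref{eq:site}. The sum over $j$ is then at most
\[
n^{O(p)}\exp\big(-(|\mathcal B|-4p)\min(x^2,1/x)/L\big).
\]
If $|(s,s')|\le n^{1/3}$, the exponential is at most $\exp(-|(s,s')|^2/L)$. Otherwise it is at most $\exp(-n^{1/6}/L)$. Choose $T_0$ with $T_0^2\ge L\ell^2$. Since $p$ is arbitrary, the lemma follows.
\end{proof}

For the last lemma, suppose that $c_n\le\ell^{A+1}$, and let $T$ be any fixed power of $\ell$. Fix an even smooth function $\chi$ supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. For an integrable $g$, let $g_T$ have Fourier transform $\chi(s/T)\hat g(s)$. Set
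\begin{gather*}
h(y)=y\one\{|y|\le c_n\},\qquad\mu_k=\E h_T'(\sigma_kN),\qquad\psi_k(y)=h_T(y)-\mu_ky,\\
\Lambda_n(\theta)=n^{-1/2}\sum_{k\in\cK}w_k\psi_k(\hat Z_k(\theta)),\qquad
\widetilde\Lambda_n=n^{-1/2}\sum_{k\in\cK}w_k\psi_k(\widetilde Z_k).
\end{gather*}
Here $(\widetilde Z_k)$ is a centred Gaussian vector with the covariance of $(Z_k)$. Let $\widetilde W_n$ be an independent centred Gaussian process with the covariance of $W_n$.

\begin{lemma}[Gaussian replacement]\label{lem:gauss}
For fixed integers $p,q\ge0$, uniformly in $\theta_i\in[-\ell,\ell]$ and $y_j\in[0,1]$,
\[
\E\Big[\prod_{i\le p}\Lambda_n(\theta_i)\prod_{j\le q}W_n(y_j)\Big]
=\E\Big[\widetilde\Lambda_n^p\prod_{j\le q}\widetilde W_n(y_j)\Big]+\tO(n^{-1/6}).
\]
\end{lemma}

\begin{proof}
Use Fourier inversion for $h_T$, and the formula $y=(2\pi\ii)^{-1}\oint e^{sy}s^{-2}ds$. They give $\psi_k(y)=\int e^{sy}\nu_k(ds)$, where the complex measure $\nu_k$ has mass $\tO(1)$ and is carried by $\ii[-T,T]$ and the unit circle. Since $\psi_k$ is odd, the choice of $\mu_k$ gives
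\begin{equation}\label{eq:rank3}
\int s^je^{\sigma_k^2s^2/2}\nu_k(ds)=\E\psi_k^{(j)}(\sigma_kN)=0,\qquad j=0,1,2 .
\end{equation}
The factors $W_n(y_j)$ are represented by the same contour formula.

Fix $k_1,\dots,k_p\in\cK$. Let $U$ be the vector formed by the $\hat Z_{k_i}(\theta_i)$ and the $W_n(y_j)$. Let $\Sigma$ be the covariance of the corresponding variables $\widetilde Z_{k_i}$ and $\widetilde W_n(y_j)$. We must integrate
\[
\E e^{s\cdot U}=e^{s^{\top}\Sigma s/2}\,e^{P(s)}
\]
against a product of these measures. The first factor is bounded on their support, because $\Sigma$ is bounded and nonnegative definite and $\operatorname{Re}s$ is bounded.

By \eqref{eq:triple}, for real $s$ the variable $s\cdot U$ is a sum of $n^3$ terms of size $O(|s|n^{-5/2})$. Their dependency graph has degree $O(mn^2)$. By (F2) and polarization, the part of degree $r$ of $\log\E e^{s\cdot U}$ is at most $n^{1-r/2}(Cm|s|)^r$, also for complex $s$. In particular, the series converges on the support. The coefficients of $P$ of degree $r\ge3$ are $\tO(n^{1-r/2})$. Those of degrees one and two are $\tO(n^{-1/2})$, by Lemma \ref{lem:rank}(b) and because $\E Z_k=\E Z_kW_n(y)=0$.

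Truncate the series for $P$ and for the exponential at a sufficiently large fixed order. This changes the integral by $O(n^{-p-1})$ and replaces $e^P$ by a polynomial of fixed degree. Its constant term gives exactly the Gaussian expectation in the statement. Every other term is a nonempty product of monomials of $P$. The integral of any monomial is $\tO(1)$ times its coefficient.

Call $i\le p$ \emph{single} if $|k_i-k_{i'}|>2m$ for all $i'\ne i$, and let $p_1$ be the number of single indices. A single index is uncorrelated under $\Sigma$ with all other coordinates. By \eqref{eq:rank3}, a term therefore integrates to zero unless it has degree at least three in every single variable.

Consider a monomial of $P$ of total degree $r$, and of degree $d$ in the single variables. Its coefficient is $\tO(n^{-d/6})$ in all cases. If no three single lags are resonant, it is even $\tO(n^{-(d+1)/6})$:
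\begin{itemize}
\item for $r\le3$ and $d\le2$, use the bound $\tO(n^{-1/2})$;
\item for $r=d=3$, use Lemma \ref{lem:cum}(b);
\item for $r\ge4$, use $r/2-1\ge(r+1)/6$.
\end{itemize}
So every surviving nonconstant term is $\tO(n^{-p_1/2})$. It is $\tO(n^{-p_1/2-1/6})$ if no three single lags are resonant.

The lags that are not single form clusters of size at least two. Hence there are $\tO(n^{(p+p_1)/2})$ tuples with $p_1$ single indices. Since $k_0>3m$, a resonance determines one single lag from other ones up to $O(m)$. The number of tuples with a resonance is thus smaller by a factor $\tO(1/n)$. Summing, and multiplying by $n^{-p/2}$, gives the error $\tO(n^{-1/6})$.
\end{proof}

\subsection{Proofs of the main text}

\begin{proof}[Proof - Lemma \ref{lem:par}]
For each $j\ge1$, the sequences $(\gamma_d^j)_d$ and $(\lambda_d^j)_d$ are summable and positive definite, so their sums are nonnegative. By \eqref{eq:strict}, these sums tend to one as $j\to\infty$. The odd Taylor coefficients of $\arcsin$ are positive, whence $\omega^2>0$. For $x>0$, infinitely many $e_j(x)$ are nonzero, since $y\one\{|y|>x\}$ is not a polynomial. Hence $v>0$.

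With $y=1-u$ and $x_0=c/\sigma$,
\begin{equation}\label{eq:Kprime}
-K'(u)=3y^2\,\P(\chi^2_3>x_0^2/y)+(2\pi)^{-1/2}x_0^3\,y^{1/2}e^{-x_0^2/(2y)} .
\end{equation}
Both terms have positive derivative in $y$. So $K''>0$, and $Q^0\geq1-a(0)>0$. Also, $K(u)=\int_0^1(y-u)_+K''(y)\,dy$. If $g$ is the distribution function of a finite signed measure on $[0,1]$, Fubini's theorem then gives
\begin{equation}\label{eq:polya}
\Psi_K(g)=\iint K(|u-u'|)\,dg(u)\,dg(u').
\end{equation}
The variance of an increment of $\mathcal VW$ over a subinterval of $[0,1]$ is the length of that interval, minus the squared integrals of $1$ and of $\sqrt{12}(u-\frac12)$ over it. Therefore $\E\Psi_K(\mathcal VW)=K(0)-\Delta$, where
\[
\Delta=\iint K(|u-u'|)\big\{1+12(u-\tfrac12)(u'-\tfrac12)\big\}\,du\,du' .
\]
This is positive by \eqref{eq:polya}. Integrating at fixed $|u-u'|$ gives $\Delta=4\int_0^1K(u)(1-2u+u^3)\,du$.
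\end{proof}

\begin{proof}[Proof - Lemma \ref{lem:lin}]
Let $I=\int f^2$ and fix $\theta$. The difference of two independent variables with law $F$ has a continuous density, equal to $I$ at zero. So the mean of $S_{tu}(\theta)$ under independence is
\[
\bar S_{tu}=-\sqrt{12}\,I\theta n^{-3/2}(t-u)+o(n^{-1/2}).
\]
Put $e_{tu}=S_{tu}-\xi_t+\xi_u-\bar S_{tu}$, and consider $\E e_{tu}e_{t'u'}$. It vanishes if the four times are mutually far. Among the $\tO(n^3)$ other quadruples, it is $O(n^{-1/2})$ when one time is far from the other three, by integrating that variable first. Only $\tO(n^2)$ quadruples remain. Hence $n^{-3/2}\sum_{(t,u)\in\mathcal A}e_{tu}\to0$ in $L^2$, uniformly over deterministic sets $\mathcal A$ of pairs.

We apply this to two sums, and pass to the observed series by Lemma \ref{lem:trunc}:
\begin{align}
\Theta^*_n(\theta)&:=\sqrt3\,n^{-3/2}\sum_{t<u}S^*_{ut}(\theta)=\mathcal NW_n-I\theta+o_P(1),\label{eq:Theta}\\
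V_n^*(y,\theta)&:=n^{-3/2}\sum_{t\le ny<u}S^*_{tu}(\theta)=W_n(y)-yW_n(1)+\sqrt3\,I\theta\,y(1-y)+o_P(1).\notag
\end{align}
The second error is measured in $L^2[0,1]$. Both sums are monotone in $\theta$, so the expansions are uniform on bounded sets of $\theta$. We have $\Theta_n=(1+O(1/n))\Theta_n^*(0)$. Moreover $\Theta_n^*(\theta)\ge0$ for $\theta<\hat\theta$, and $\Theta_n^*(\theta)\le0$ for $\theta>\hat\theta$. It follows that $\hat\theta=\mathcal NW_n/I+o_P(1)$, and then that $V_n^*(\cdot,\hat\theta)=\mathcal VW_n+o_P(1)$ in $L^2$.

By antisymmetry, $V_n^*(y,\theta)=n^{-1/2}\sum_{t\le ny}\hat\xi_t^*(\theta)$. Equations \eqref{eq:polya} and \eqref{eq:transfer} therefore give
\[
\sum_{|k|<n}K_n(|k|/n)r_k=(1+o_P(1))\,\Psi_{K_n}\big(V_n^*(\cdot,\hat\theta)\big).
\]
Finally, $K_n''\to K''$ in $L^1$. For $c<\infty$ this follows from \eqref{eq:Kprime}. For $c=\infty$ it follows from $\int K_n''=-K_n'(0)\to0$. Since $\Psi_K$ is a bounded quadratic form on $L^2$, the lemma follows.
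\end{proof}

\begin{proof}[Proof - Proposition \ref{prop}]
By Lemma \ref{lem:lin}, we may work on an event of probability tending to one on which \eqref{eq:transfer} holds. We may also require the bounds (a), (b) and (c) of Lemma \ref{lem:rank}, with exponent $A$, at all points of $\mathcal G$. Note that $W_n$ and $W_n^*$ differ by $o_P(1)$ uniformly.

\emph{Step 1: reductions.} By passing to subsequences, we may assume that either $c_n>\ell^{A+1}$ for all $n$ or $c_n\le\ell^{A+1}$ for all $n$. In the first case no lag beyond $k_0$ is retained, and $a_n$ is negligible. So $\Gamma_n\to0$ in probability, and $W_n$ converges by (F2). Assume the second case. For lags beyond $\cK$, again $\sqrt n|r_k|<c_n$ and $a_n(k/n)$ is negligible. These lags can be dropped.

Choose parameters in the following order.
\begin{itemize}
\item Take $\eta=n^{-1/2}\ell^{-A'}$, with $A'$ so large that $\sqrt n\,\eta\,T_0c_n\to0$.
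\item Take a subset $\mathcal G'$ of $\mathcal G$ that contains $0$, has $\tO(1)$ points, and comes within $\ell^{-A-A'-1}$ of each point of $\mathcal G$.
\item Take $T$ to be a power of $\ell$ with $T\ge|\mathcal G'|\,T_0\,c_n^2\,\ell^{A+4}$.
\end{itemize}
Let $\theta_\circ\in\mathcal G'$ be nearest to $\hat\theta_1$. By Lemma \ref{lem:rank}(c) and \eqref{eq:transfer},
\begin{equation}\label{eq:eta}
\max_{k\in\cK}|\sqrt n\,r_k-\hat Z_k(\theta_\circ)|\le\eta .
\end{equation}
The Fourier transform of $h-h_T$ vanishes on $[-T/2,T/2]$, and $T\sigma_k\ge\ell^2$. So $\mu_k$ differs negligibly from $\E[N^2\one\{|N|\le c_n/\sigma_k\}]$. By Lemma \ref{lem:cum}(a), this is $1-a_n(k/n)+\tO(1/n)$. Using \eqref{eq:eta} in the linear term, we obtain
\begin{equation}\label{eq:Gamma}
\Gamma_n=-n^{-1/2}\sum_{k\in\cK}w_k\big\{h(\sqrt n\,r_k)-\mu_k\hat Z_k(\theta_\circ)\big\}+o_P(1).
\end{equation}

\emph{Step 2: removing the discontinuity.} Take the supremum and infimum of $h$ over intervals of radius $2\eta$, and mollify them at scale $\eta$. This gives smooth functions $h^\pm$ with
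\[
h^-(y)\le h(y+y')\le h^+(y)\quad\text{for }|y'|\le\eta,\qquad\|h^\pm-h\|_1\le Cc_n\eta .
\]
Their Fourier transforms are bounded by $Cc_n/|s|$, and by $C_jc_n^2(\eta|s|)^{-j}$ for every $j$.

Let $g=h^\pm-h^\pm_T$. Then $\|g\|_2^2\le Cc_n^2/T$, and $\hat g$ vanishes on $[-T/2,T/2]$. The integral of $|\hat g|$ over $|s|>n^{3/5}/2$ is negligible. By Fourier inversion and Lemma \ref{lem:hf}, $\E g(\hat Z_k(\theta))g(\hat Z_{k'}(\theta))$ is negligible for $k\ne k'$. Apply the same argument to $g^2$, with $s'=0$. It shows that $\E g(\hat Z_k(\theta))^2\le CT_0\|g\|_2^2$, up to a negligible term. Therefore
\[
\sum_{\theta\in\mathcal G'}\E\Big(n^{-1/2}\sum_{k\in\cK}w_kg(\hat Z_k(\theta))\Big)^2\le C|\mathcal G'|T_0c_n^2/T+o(1)\to0 .
\]

Next let $d=h_T^\pm-h_T$. It is the convolution of $h^\pm-h$ with a kernel bounded by $CT(1+T|y|)^{-2}$, and its Lipschitz constant is $\tO(\eta)$. By Lemma \ref{lem:rank}(b), we may replace $\theta_\circ$ by $0$ in $n^{-1/2}\sum_k|d(\hat Z_k(\theta_\circ))|$ at a cost $\tO(\eta)$. Esseen's inequality \cite{Ess68} and Lemma \ref{lem:hf} give
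\[
\sup_y\P\big(|\hat Z_k(0)-y|\le1/T\big)\le\frac CT\int_{-T}^T|\E e^{\ii s\hat Z_k(0)}|\,ds\le\frac{CT_0}T .
\]
Hence $\E|d(\hat Z_k(0))|\le CT_0c_n\eta=o(n^{-1/2})$.

By \eqref{eq:eta}, $h(\sqrt n\,r_k)$ lies between $h^-(\hat Z_k(\theta_\circ))$ and $h^+(\hat Z_k(\theta_\circ))$. Since $h^\pm=h_T+g+d$ and $w_k\ge0$, equation \eqref{eq:Gamma} becomes $\Gamma_n=-\Lambda_n(\theta_\circ)+o_P(1)$.

\emph{Step 3: removing the estimated slope.} Lemma \ref{lem:gauss} with $p=2$ and $q=0$ gives
\[
\E\big(\Lambda_n(\theta)-\Lambda_n(0)\big)^2=\tO(n^{-1/6}).
\]
A union bound over $\mathcal G'$ yields $\Gamma_n=-\Lambda_n(0)+o_P(1)$.

\emph{Step 4: the Gaussian model.} The summands $\psi_k(\widetilde Z_k)$ are centred and $2m$-dependent, and each of their moments is $\tO(1)$. So the cumulant of $\widetilde\Lambda_n$ of any order $r\ge3$ is $\tO(n^{1-r/2})$.

To compute the variance, replace $\psi_k$ by
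\[
\psi_k^0(y)=h(y)-y\,\E[N^2\one\{|N|\le c_n/\sigma_k\}]
=-\sigma_k\sum_{j\ge3}\frac{e_j(c_n/\sigma_k)}{j!}H_j(y/\sigma_k).
\]
We have $\|h-h_T\|_2^2\le Cc_n^2/T$. The variance of the resulting error in $\widetilde\Lambda_n$ is thus at most $Cmc_n^2\ell^{A+1}/T+o(1)$, which tends to zero. By orthogonality of the Hermite polynomials, the new variance is
\[
\frac1n\sum_{k,k'\in\cK}w_kw_{k'}\sigma_k\sigma_{k'}\sum_{j\ge3}\frac{e_j(c_n/\sigma_k)\,e_j(c_n/\sigma_{k'})}{j!}\operatorname{corr}(Z_k,Z_{k'})^j .
\]
For $|d|\le2m$, the correlation at distance $d$ is $\lambda_d+\tO(1/n)$, and beyond $2m$ it vanishes. Also $\sum_je_j(x)^2/j!=e_1(x)\le1$. By dominated convergence, the variance tends to $\omega^4v^2/4$. This includes the case $c=\infty$, where $e_1(c_n/\sigma_k)\to0$ uniformly.

The covariance of $W_n$ tends to that of $\omega W$. Lemma \ref{lem:gauss} and the method of moments now complete the proof.
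\end{proof}

\begin{proof}[Proof - Theorem \ref{thm}]
For $k\le k_0$, the first part of Lemma \ref{lem:rank}(a), (F1) and \eqref{eq:transfer} give $r_k=\rho_k+\tO(n^{-1/2})$, uniformly, with probability tending to one. The terms removed by the threshold at these lags have absolute sum at most
\[
\sum_{k\geq1}\min(|\rho_k|,c_n/\sqrt n)+\tO(n^{-1/2})\to0 .
\]
Hence both $1+2\sum_{1\le k\le k_0}r_k$ and the part of \eqref{eq:Qn} with $k\le k_0$ tend to $\omega^2$.

We have $w_k=(1-k/n)^3+O(1/n)$. For $k\le k_0$ we have $K_n(k/n)=a_n(0)+\tO(1/n)$. For $k>k_0$ we have $r_k=\tO(n^{-1/2})$ with probability tending to one. Therefore
\[
Q_n=\omega^2(1-a_n(0))+\sum_{|k|<n}K_n(|k|/n)r_k+2\Gamma_n+o_P(1).
\]
Since $\E(W_n(y)-W_n(y'))^2\le C(|y-y'|+1/n)$, the process $W_n$ is approximated in $L^2[0,1]$ by step functions on fixed partitions. So Proposition \ref{prop} extends to convergence of $(2\Gamma_n,W_n(1),W_n)$ in $\mathbb R^2\times L^2[0,1]$. Lemma \ref{lem:lin} and the continuous mapping theorem give the result, with $N=\mathcal NW$.
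\end{proof}

\begin{proof}[Proof - Corollary \ref{cor:level}]
The density of $Q$ is a Gaussian convolution, since $v>0$. This gives its stated properties, the convergence of the rejection probability, and (i). For (ii), dominated convergence gives
\[
z^2\pi(\alpha)=\int_0^\infty\P(N^2>y)\,p_Q(y/z^2)\,dy\longrightarrow p_Q(0).
\]
For (iii), let $\Pi(y)=\P(N^2>z^2y)$. This function is convex on $[0,\infty)$ and equals one for $y\le0$. Its tangent at $1$ is
\[
\Pi_1(y)=\alpha+z\Phi'(z)(1-y).
\]
If $\alpha\le1/4$, then $\Pi_1(0)<1/2$. So for all $y,y'\ge0$,
\[
\tfrac12\big(\Pi(y+y')+\Pi(y-y')\big)\ge\Pi_1(y).
\]
This follows from convexity if $y'\le y$. Otherwise the left side is at least $1/2$. Take $y=Q^0$ and $y'=v|N'|$. Then $\pi(\alpha)+\P(Q\le0)=\E\Pi(Q)\ge\Pi_1(1-\Delta)$.
\end{proof}

\begin{proof}[Proof - Corollary \ref{cor:pos}]
Here $0\le\lambda_d\le1$, so $\sum_d\lambda_d^j\le\sum_d\lambda_d=\omega^4/\sigma^2$. Since $\sum_{j\ge3}e_j^2/j!=e_1-e_1^2$, we get
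\begin{equation}\label{eq:vbound}
v^2\le4\int_0^1(1-u)^7a(u)(1-a(u))\,du\le\frac18 .
\end{equation}
Let $D(y)=\Pi(y)\one\{y>0\}-\Pi_1(y)$. This function is nonnegative for $y>0$ and negative for $y\le0$. Hence, for $y\ge0$,
\[
\E D(y+vN')=e^{-y^2/2v^2}\,\E\big[D(vN')e^{yN'/v}\big]\ge e^{-y^2/2v^2}\,\E D(vN').
\]
Inequality \eqref{eq:lower} says that $\E D(Q)\ge0$. It thus suffices to show $\E D(vN')\ge0$. By \eqref{eq:vbound}, this follows from
\begin{equation}\label{eq:num}
\P\big(N^2>z^2|N'|/\sqrt8\big)\ge2\big(\alpha+z\Phi'(z)\big).
\end{equation}
Multiply both sides by $z^2$. The left side becomes nondecreasing in $z$, because $y\mapsto\P(|N'|<y)$ is concave. The right side becomes decreasing for $z\ge\sqrt3$. So we need only check $\alpha=0.05$.

At that level the right side of \eqref{eq:num} is below $0.33$, and $z^2/\sqrt8<1.36$. The conditional means of $|N'|$ below and above its median are less than $0.33$ and $1.28$. Apply Jensen's inequality on each half. The left side of \eqref{eq:num} is then at least
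\[
\P(N>0.67)+\P(N>1.32)>0.34 .
\]

Now let $\sigma\to\infty$. Then $a(u)\to1$ for each $u<1$. So $v\to0$ by \eqref{eq:vbound}, and
\[
\Delta\to4\int_0^1(1-u)^3(1-2u+u^3)\,du=\frac{22}{35}.
\]
By \eqref{eq:Kprime}, $K''(u)\to6(1-u)$. With the same $W$ for all the processes, Fatou's lemma gives $\liminf Q^0>0$ almost surely. Consequently $\pi(\alpha)-\E\Pi(Q^0)\to0$. Jensen's inequality gives $\E\Pi(Q^0)\ge\Pi(1-\Delta)\to\Pi(13/35)$.
\end{proof}

\begin{proof}[Proof - Corollary \ref{cor:iff}]
If $c_n\to\infty$, apply Theorem \ref{thm} with $Q=1$. Otherwise $c_n\to c\in(0,\infty)$ along a subsequence. Along it, Theorem \ref{thm} gives
\[
\liminf\P\big(|\Theta_n/\sqrt{Q_n}|>z\big)\ge\pi(\alpha).
\]
By Corollary \ref{cor:level}(ii), this exceeds $\alpha$ when $\alpha$ is small, so the limit cannot be $\mathcal N(0,1)$.
\end{proof}

\end{document}
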